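# The Price of Safe Asymptotics for Differentially Private Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Student's confidence interval for a mean is routinely applied to non-normal data on asymptotic grounds. Karwa and Vadhan showed that a differentially private interval can asymptotically match its length on normal data. They asked how to express the requirement that private inference rely only on the asymptotics used without privacy.

We call a procedure *Student-safe* if it is asymptotically valid on every class of populations on which Student's interval is. For a bounded mean, a fixed privacy parameter $\epsilon$ and level $1-\alpha$ with $\alpha\le 0.083$, we determine the optimal asymptotic expected size of a private Student-safe confidence set on normal data. It is the value of an explicit convex program, and it exceeds Student's length for every $\epsilon$. As $\epsilon\to0$, the loss amounts to a factor $\Theta(1/\epsilon)$ in sample size, about $0.238/\epsilon$ at the 95% level. If validity is required only on classes whose standardized squares are uniformly integrable, the loss can be made arbitrarily small, but not zero.

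## 1 Introduction

### 1.1 Overview

Karwa and Vadhan (2018) constructed differentially private confidence intervals for a normal mean whose length is $1+o(1)$ times the classical length. They pointed out that this contradicts the rule of thumb that privacy multiplies the sample size by $1/\epsilon$.

Their coverage guarantee assumes normal data, whereas the classical interval is used far more widely. They therefore closed with two questions. What should it mean for a private procedure to use only the asymptotics that its non-private counterpart uses? And is it safe to let $\epsilon$ shrink with $n$, as Rogers and Kifer (2017) do?

We propose that the private procedure should be asymptotically valid wherever the classical one is. An analyst who trusts the classical asymptotics then needs no further distributional assumption. We find the exact cost of this requirement. It brings back the factor $1/\epsilon$, even when the data turn out to be exactly normal.

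### 1.2 Student's Interval for Non-Normal Data

Fix $R<\infty$ and $0<\alpha\le 2\Phi(-\sqrt3)\approx0.0833$, and let $z=\Phi^{-1}(1-\alpha/2)$. A *population* is a distribution $P$ on $\mathbb R$ with mean $\mu(P)\in(-R,R)$. Its variance $\sigma^2(P)$ may be infinite.

Student's interval is the closed interval $\bar X\pm t_{n-1,1-\alpha/2}\,\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the sample variance. On normal data its expected length is $(2z+o(1))\sigma/\sqrt n$.

A *CLT class* is a class of populations with positive finite variances over which $(X-\mu(P))^2/\sigma^2(P)$ is uniformly integrable. Student's coverage tends to $1-\alpha$ uniformly on such a class (Romano, 2004). The interval also tolerates many heavy-tailed populations, because outliers inflate $\hat\sigma$ (Efron, 1969; Logan et al., 1973; Bakirov and Székely, 2006). No useful interval is valid on all populations (Bahadur and Savage, 1956).

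### 1.3 Differential Privacy

An algorithm $M$ is $(\epsilon,\delta)$-*differentially private* (DP) if
$$\mathbb P(M(x)\in E)\le e^\epsilon\,\mathbb P(M(x')\in E)+\delta$$
for every event $E$ and all datasets $x,x'$ that differ in one record (Dwork et al., 2006).

A *procedure* is a sequence of randomized maps $M_n$ from $\mathbb R^n$ to subsets of $(-R,R)$, with membership jointly measurable in the point, the data and the coins. It is $(\epsilon,o(1))$-DP if, for some $\delta_n\to0$, $M_n$ is $(\epsilon,\delta_n)$-DP for all large $n$.

### 1.4 Asymptotic Inference with Differential Privacy

Several results show that privacy costs nothing to first order. Smith (2011) proves this for asymptotically normal statistics under bias and third-moment conditions, and Chen et al. (2026) obtain the optimal leading constant for Gaussian mean estimation. Private resampling gives asymptotically valid intervals under regularity conditions (Chadha et al., 2024; Pandey et al., 2026). These results specify their own conditions for validity, instead of inheriting those of the classical procedure.

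Sample-and-aggregate methods (Nissim et al., 2007; Kazan et al., 2023) do inherit the validity of a non-private test. They split the data into at least order $1/\epsilon$ blocks, which raises the question of whether such a loss is necessary.

The closest lower bounds are those of Barber and Duchi (2014) and Kamath et al. (2020); see also Chaudhuri and Hsu (2012). They use rare outliers to show that the worst-case private error under a variance bound has order $\sigma/\sqrt{\epsilon n}$. Student's interval is not uniformly valid under a variance bound, so these results do not constrain a procedure that only has to match its validity.

**Definition 1.** Let $\mathrm{cov}_n(P)$ be the probability that $M_n$ contains $\mu(P)$ on an iid sample from $P$. A procedure is *valid on* a class $\mathcal P$ if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\mathrm{cov}_n(P)\ge1-\alpha,$$
and *valid at* $P$ if it is valid on $\{P\}$. It is *Student-safe* if it is valid on every class on which Student's interval is valid. It is *CLT-safe* if it is valid on every CLT class.

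### 1.5 Our Results

We measure size by
$$\ell_n(P)=\frac{\sqrt n\;\mathbb E_P|M_n|}{\sigma(P)},\qquad \bar\ell_n(J,\sigma)=\frac1{|J|}\int_J\ell_n\big(N(m,\sigma^2)\big)\,dm .$$
Here $|\cdot|$ is Lebesgue measure, and $J$ always denotes a compact interval of positive length in $(-R,R)$. Averaging over $J$ prevents a procedure from favoring one value of the mean. The non-private benchmark is $2z$.

Our answer uses the constant
$$\rho_\alpha=\frac{\alpha}{z\,\phi(z)}$$
and the following functions of $t\in[0,1]$:
$$A(t)=\min\{e^\epsilon t,\ 1-e^{-\epsilon}(1-t)\},\qquad H_k(t)=\mathbb E\,A^{K}(t).$$
Here $K\sim\mathrm{Poisson}(k)$, and $A^j$ is the $j$-fold iterate of $A$. For measurable $a:\mathbb R\to[0,1]$, let
$$C(a;b,k)=\int\phi(u-b)\,H_k(a(u))\,du .$$
Call $a$ *$\rho$-feasible* if $C(a;b,b^2/\rho)\ge1-\alpha$ for every $b\in\mathbb R$, and set
$$\Lambda(\epsilon)=\inf\Big\{\int a\ :\ a\text{ is }\rho_\alpha\text{-feasible}\Big\}.$$
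This is a convex program, because $H_k$ is concave.

**Student-safe procedures.**

**Theorem 1.1.** *Fix $\epsilon>0$.*

1. *For every $\eta>0$ there is a Student-safe $(\epsilon,0)$-DP procedure such that $\limsup_n\ell_n(P)\le\Lambda(\epsilon)+\eta$ for every nondegenerate population with a finite moment of some order above 2. For each $\sigma$, this holds uniformly over the populations $N(m,\sigma^2)$.*
2. *Every Student-safe $(\epsilon,o(1))$-DP procedure satisfies $\liminf_n\bar\ell_n(J,\sigma)\ge\Lambda(\epsilon)$ for all $J$ and $\sigma>0$.*

**Theorem 1.2.** *For every $\epsilon>0$ we have $2z<\Lambda(\epsilon)<\infty$. If $\xi$ is a standard Laplace variable, then*
$$\lim_{\epsilon\to0}\sqrt\epsilon\,\Lambda(\epsilon)=c_\alpha:=2\sqrt{\rho_\alpha}\;\mathbb E\Big(\log\frac1{2\alpha}+\xi\Big)_+^{1/2}.$$
*Part (1) of Theorem 1.1 also holds for procedures that output intervals, with $\Lambda(\epsilon)$ replaced by $(1+o(1))c_\alpha/\sqrt\epsilon$ as $\epsilon\to0$.*

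Thus a Student-safe procedure asymptotically needs $(\Lambda(\epsilon)/2z)^2$ times as many normal observations as Student's interval to reach the same size. For $\alpha=0.05$ we have $c_\alpha\approx1.91$, so this factor is about $0.238/\epsilon$ for small $\epsilon$. The limit in $n$ is taken first.

**Pointwise validity.** The price does not come from the uniformity in Definition 1. By a *normal mixture* we mean a population that is a finite mixture of nondegenerate normal distributions. Outputs are called *closed* if they are closed in $(-R,R)$.

**Theorem 1.3.** *Suppose an $(\epsilon,o(1))$-DP procedure with closed outputs is valid at each single population at which Student's interval is valid. Then the supremum of $\limsup_n\ell_n(P)$ over normal mixtures $P$ is at least $\Lambda(\epsilon)$.*

The procedure of Theorem 1.1 has closed outputs, so this bound is also sharp.

**CLT-safe procedures.** Under the weaker requirement, the optimal constant is $2z$, but it is not attained.

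**Theorem 1.4.** *Fix $\epsilon>0$, $J$ and $\sigma>0$.*

1. *For every $\eta>0$ there is a CLT-safe $(\epsilon,0)$-DP interval procedure that meets the size guarantee of Theorem 1.1(1) with $2z$ in place of $\Lambda(\epsilon)$.*
2. *Every CLT-safe $(\epsilon,o(1))$-DP procedure has $\liminf_n\bar\ell_n(J,\sigma)>2z$.*
3. *Every CLT-safe $(\epsilon_n,\delta_n)$-DP procedure with $\epsilon_n,\delta_n\to0$ has $\bar\ell_n(J,\sigma)\to\infty$.*
4. *No $(\epsilon,o(1))$-DP procedure with closed outputs is valid at every finite-variance population and has $\limsup_n\ell_n(P)\le2z$ at every normal mixture.*

By Part (2), the $1+o(1)$ length ratio of Karwa and Vadhan is incompatible with either notion of safety. By Part (3), safe intervals of length $O(1/\sqrt n)$ do not exist if $\epsilon_n$ and $\delta_n$ tend to zero, however slowly.

### 1.6 Techniques

**The bias that Student's interval tolerates.** Suppose a tail of probability $p$ moves the mean by $s$ standard deviations of the remaining data. A sample of size $\lambda/p$ misses the tail with probability about $e^{-\lambda}$, and on that event Student's interval is off center. Its validity as $\lambda\to0$ forces $s^2\le(\rho_\alpha+o(1))p$.

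This bound is attained. We add to the outliers a huge symmetric component spread over many scales. Then Student's coverage stays above $1-\alpha-o(1)$ at all sample sizes simultaneously.

**Algorithm.** We release the mean and variance of the truncated data using a vanishing share of the privacy budget. The rest is spent on the number of truncated records. The bound above converts this noisy count into an allowance for bias.

**Lower bounds.** One outlier can make Student's interval arbitrarily long. For a private set, it can raise an inclusion probability $t$ only to about $A(t)$. So the private set must be larger even when no outlier is present. As in Pratt (1961) and Karwa and Vadhan (2018), we integrate inclusion probabilities to obtain expected size. We also use Hunt–Stein style averaging over the mean and, for the pointwise results, Baire category arguments.

### 1.7 Directions for Future Work

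For fixed $\epsilon$, we do not know whether intervals approach $\Lambda(\epsilon)$ as general sets do. The restriction on $\alpha$, beyond $\alpha<1/2$, is used only in Lemma 5.2, and it would be useful to reach the 90% level. Definition 1 also makes sense for regression and two-sample intervals, where we have not determined the price.

### 1.8 Organization

Section 2 collects basic tools, and Section 3 analyzes the convex program. Section 4 gives the algorithm, and Section 5 proves the lower bounds. The appendix contains two tail bounds.

## 2 Preliminaries

### 2.1 Notation

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put $\pi(x)=\mathbb P(|Z+x|>z)$. Taylor expansion at zero gives
$$\pi(x)=\alpha\big(1+x^2/\rho_\alpha+O(x^4)\big).\tag{1}$$

Let $\mathrm{err}_N(P)$ be the probability that Student's interval misses $\mu=\mu(P)$ at sample size $N\ge2$. With $t=t_{N-1,1-\alpha/2}$, a miss occurs exactly when
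$$\Big|\sum_i(X_i-\mu)\Big|>z_N\Big(\sum_i(X_i-\mu)^2\Big)^{1/2},\qquad z_N=t\sqrt{\frac N{N-1+t^2}}\to z.\tag{2}$$

For $r=1,2$, let $\|P-P'\|_r=\int(1+|x|^r)\,|dP-dP'|$. The distributions with a density and a finite $r$th moment are complete in this metric. Those with mean in $(-R,R)$ form an open subset $\mathcal D_r$, in which normal mixtures are dense.

**Lemma 2.1.** *For fixed $N$ and $n$, the functions $\mathrm{err}_N(P)$ and $\mathbb E_P|M_n|$ are continuous on $\mathcal D_1$. If $M_n$ has closed outputs, then $\mathrm{cov}_n$ is upper semicontinuous on $\mathcal D_1$.*

*Proof.* If $P_i\to P$, then the sample laws converge in total variation and the means satisfy $\mu_i\to\mu$. The boundary of the event (2) is Lebesgue null, and $|M_n|\le2R$. This gives the first claim. For closed $S$ we have $\limsup_i\mathbf 1\{\mu_i\in S\}\le\mathbf 1\{\mu\in S\}$, so the second follows from Fatou's lemma. ∎

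### 2.2 Differential Privacy

The map $A$ is concave, strictly increasing and $e^\epsilon$-Lipschitz. It fixes 0 and 1, and $A(t)\ge t$. Hence $H_k$ is concave and strictly increasing, fixes 0 and 1, and has Lipschitz constant at most $\exp(k(e^\epsilon-1))$. It is also continuous and nondecreasing in $k$.

**Lemma 2.2.** *Let $\psi(x)$ be the probability of a fixed event under an $(\epsilon,\delta)$-DP algorithm with input $x$. If $x,x'$ differ in at most $j$ records, then $\psi(x')\le A^j(\psi(x))+je^{j\epsilon}\delta$.*

*Proof.* For $j=1$, apply privacy to the event and to its complement. Then induct, using monotonicity and the Lipschitz bound. ∎

We use the Tulap noise of Awan and Slavković (2018); see also Awan and Vadhan (2023). Let $\zeta=\zeta_\epsilon$ have density proportional to $e^{-\epsilon|j|}$ on $(j-\frac12,j+\frac12)$ for each integer $j$. Let $F=F_\epsilon$ be its distribution function.

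A unit shift of the argument multiplies this density by $e^\epsilon$ to the left of $-\frac12$, and by $e^{-\epsilon}$ to the right. Consequently, adding $\zeta$ to a count is $(\epsilon,0)$-DP, and $F(x+1)=A(F(x))$. If $a(u)=F(-h(u))$, it follows that
$$C(a;b,k)=\mathbb P\big(h(b+Z)\le K+\zeta\big),\qquad \int a=\mathbb E\,|\{u:h(u)\le\zeta\}|,\tag{3}$$
where $Z$, $\zeta$ and $K\sim\mathrm{Poisson}(k)$ are independent.

## 3 The limiting optimization problem

Let $\mathcal A$ be the set of measurable functions $\mathbb R\to[0,1]$, modulo null sets, with the weak-\* topology of $L^\infty$. It is compact and metrizable. Call $a$ *unimodal* if it is even and nonincreasing on $[0,\infty)$.

**Lemma 3.1.**

1. *On $\mathcal A$, the map $a\mapsto\int a$ is lower semicontinuous and each $C(\cdot\,;b,k)$ is upper semicontinuous. In particular, the infimum defining $\Lambda(\epsilon)$ is attained.*
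2. *For $0\le L<\Lambda(\epsilon)$ there is $\gamma>0$ such that every $a$ with $\int a\le L$ has $C(a;b,b^2/\rho_\alpha)<1-\alpha-\gamma$ for some $b$.*
3. *If $\int a\le2z$ and $C(a;0,0)\ge1-\alpha$, then $C(a;b,k)=1-\pi(b)$ for all $b$ and $k$.*

*Proof.* (1) The integral is the supremum of the continuous maps $a\mapsto\int_{-U}^Ua$. The functional $C(\cdot\,;b,k)$ is concave and norm continuous in $L^2(\phi(u-b)\,du)$, hence weakly upper semicontinuous there. Convergence in $\mathcal A$ implies weak convergence in that space.

(2) The upper semicontinuous function $\inf_bC(a;b,b^2/\rho_\alpha)$ attains its maximum on the compact set $\{\int a\le L\}$. That set contains no feasible point, so the maximum is below $1-\alpha$.

(3) The hypotheses give $\int(\phi-\phi(z))(\mathbf 1_{[-z,z]}-a)\le0$. The integrand is nonnegative, so $a=\mathbf 1_{[-z,z]}$ almost everywhere. Now use $H_k(0)=0$ and $H_k(1)=1$. ∎

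The algorithm needs feasible functions of a regular form.

**Lemma 3.2.** *Let $\eta>0$.*

1. *If $a$ is integrable and $\rho$-feasible, there is a continuous $h$ such that $a^*=F(-h)$ is $\rho$-feasible, $\int a^*\le\int a+3\eta$, and $h(u)-|u|$ is constant outside a bounded set. If $a$ is unimodal, $a^*$ can be chosen unimodal.*
2. *For all small $\rho>0$ there is a unimodal $\rho$-feasible $a$ with $\int a\le2z+3\eta$.*

*Proof.* Let $a_0(u)=F(-|u|-k_0)$, with $k_0$ so large that $\int a_0\le\eta$. By (3),
$$C(a_0;b,k)\to1\quad\text{whenever}\quad k/(1+|b|)\to\infty.\tag{4}$$

(1) By (4), there is $b_0$ such that $a_0$ satisfies the constraints with $|b|>b_0$. The function $a_1=\min(1,a+\eta\phi)$ satisfies every constraint strictly, because $H_k$ is strictly increasing. By continuity in $b$, it has a uniform margin on $|b|\le b_0$.

Approximate $a_1$ in $L^1$ by a continuous, compactly supported $a_2$ with values in $[0,1)$. By the Lipschitz bound on $H_k$, a close enough approximation satisfies the constraints with $|b|\le b_0$ and has $\int a_2\le\int a+2\eta$. Take $a^*=\max(a_0,a_2)$ and $h=-F^{-1}(a^*)$. Each step can be made to preserve unimodality.

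(2) Take $a=\max(a_0,\mathbf 1_{[-z-\eta,z+\eta]})$. The indicator satisfies the constraints with $|b|\le\eta$. For $|b|>\eta$, (4) applies uniformly to $k=b^2/\rho$ as $\rho\to0$. ∎

**Proof of Theorem 1.2.** A feasible $a$ with $\int a\le2z$ would have $C(a;1,1/\rho_\alpha)=1-\pi(1)<1-\alpha$, by Lemma 3.1(3). This is impossible. Since the infimum is attained, $\Lambda(\epsilon)>2z$.

Write $\rho=\rho_\alpha$. Let $G$ be the distribution function of $\xi$, and let $c=G^{-1}(1-\alpha)=\log(1/(2\alpha))$. As $\epsilon\to0$, the variable $\epsilon\zeta$ converges in law to $\xi$ and has a bounded first absolute moment.

*Lower bound on the limit.* Jensen's inequality shows that a feasible $a$ satisfies $H_{b^2/\rho}((a*\phi)(b))\ge1-\alpha$. Put $b=y\sqrt{\rho/\epsilon}$. For fixed $y$ and $t\in(0,1)$,
$$H_{y^2/\epsilon}(t)=\mathbb E\,F\big(F^{-1}(t)+K\big)\longrightarrow G\big(G^{-1}(t)+y^2\big),$$
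because $\epsilon K\to y^2$ in probability. Therefore minimizers $a_\epsilon$ satisfy
$$\liminf_{\epsilon\to0}\,(a_\epsilon*\phi)\big(y\sqrt{\rho/\epsilon}\big)\ge G(c-y^2).$$
Since $\int a_\epsilon*\phi=\Lambda(\epsilon)$, Fatou's lemma gives
$$\liminf_{\epsilon\to0}\sqrt{\epsilon/\rho}\;\Lambda(\epsilon)\ge\int G(c-y^2)\,dy=2\,\mathbb E(c+\xi)_+^{1/2}.$$

*Upper bound on the limit.* Fix $\rho'>\rho$ and $c'>c$. Let $h(u)=u^2/\rho'-c'/\epsilon$ and $a=F(-h)$. We claim that $a$ is feasible for all small $\epsilon$.

Otherwise there are violated constraints along a sequence with $\epsilon\to0$ and $\epsilon k\to x\in[0,\infty]$, where $k=b^2/\rho$. If $x<\infty$, the probability in (3) tends to $G(c'+x-x\rho/\rho')>1-\alpha$. If $x=\infty$, it tends to 1, because $h(b+Z)/k\to\rho/\rho'$ and $(K+\zeta)/k\to1$ in probability. Both cases are contradictions.

By (3), $\int a=2\sqrt{\rho'/\epsilon}\;\mathbb E(c'+\epsilon\zeta)_+^{1/2}$. Let $\epsilon\to0$, and then let $\rho'\downarrow\rho$ and $c'\downarrow c$. This proves the limit. Since $A$ increases with $\epsilon$, the value $\Lambda(\epsilon)$ is nonincreasing, and so it is always finite.

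Finally, this $a$ is unimodal, so the statement about intervals follows from Theorem 4.1 below. ∎

## 4 A safe differentially private confidence set

**Theorem 4.1.** *Let $\rho,\eta>0$, and let $a$ be integrable and $\rho$-feasible. There is an $(\epsilon,0)$-DP procedure with closed outputs such that:*

1. *It is CLT-safe. If $\rho=\rho_\alpha$, it is Student-safe.*
2. *It has $\limsup_n\ell_n(P)\le\int a+\eta$ for every nondegenerate population with a finite moment of some order above 2, and uniformly over normal populations of any fixed variance.*
3. *If $a$ is unimodal, its outputs are intervals, possibly empty.*

This gives Theorem 1.1(1). Together with Lemma 3.2(2), it gives Theorem 1.4(1).

*Proof.* By Lemma 3.2(1), at a cost of $\eta$ in the integral, we may assume that $a=F(-h)$ with $h$ as described there. For $n<100$, output $(-R,R)$. Otherwise run the following algorithm, with all noises independent.

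> **Algorithm 1.**
>
> 1. Set $B=\sqrt n/\log^3n$, $\ \omega=1/\log n$ and $\epsilon'=\epsilon/\log n$.
> 2. Let $Y_i=X_i\mathbf 1\{|X_i|\le B\}$ and $K=\#\{i:|X_i|>B\}$.
> 3. Compute
> $$\tilde m=\bar Y+\mathrm{Lap}\Big(\frac{2B}{\epsilon'n}\Big)+N\Big(0,\frac{\omega^2}n\Big),$$
> $$\tilde v=\frac1n\sum_i(Y_i-\bar Y)^2+\mathrm{Lap}\Big(\frac{4B^2}{\epsilon'n}\Big),\qquad \tilde K=K+\zeta_{\epsilon-2\epsilon'}.$$
> 4. If $\tilde K>n^{3/4}$, output $(-R,R)$.
> 5. Otherwise set $\tilde\tau=(\tilde v_++\omega^2)^{1/2}$ and output
> $$\big\{\theta\in(-R,R):\ h\big(\sqrt n(\theta-\tilde m)/\tilde\tau\big)\le\tilde K\big\}.$$

The output is closed, and it is an interval when $a$ is unimodal.

**Privacy.** The three statistics in Step 3 have sensitivities at most $2B/n$, $4B^2/n$ and 1. For the second, write the statistic as $n^{-2}\sum_{i<j}(Y_i-Y_j)^2$. The Laplace mechanism and composition (Dwork et al., 2006) give $(\epsilon,0)$-DP.

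**Coverage.** Let $\mathcal P$ be a CLT class or, if $\rho=\rho_\alpha$, a class on which Student's interval is valid. Take any sequence $P_n\in\mathcal P$. It suffices to show that every subsequence has a further subsequence with limiting coverage at least $1-\alpha$, so we pass to subsequences freely. Write
$$\mu=\mu(P_n),\qquad p=P_n(|X|>B),\qquad k_n=np,$$
$$\tau^2=\mathrm{Var}\,Y_1+\omega^2,\qquad b_n=\sqrt n\,(\mu-\mathbb EY_1)/\tau .$$
If $k_n>2n^{3/4}$, Step 4 covers $\mu$ with probability tending to 1. Assume therefore that $k_n\le2n^{3/4}$, so that $p\to0$, and that $k_n\to k\in[0,\infty]$.

*Claim 1.* We have $\tilde\tau/\tau\to1$ in probability and $\sqrt n(\tilde m-\mathbb EY_1)/\tau\to N(0,1)$ in law. If $k<\infty$, then $K$ converges jointly to an independent $\mathrm{Poisson}(k)$ variable.

*Claim 2.* If $k<\infty$, then $\limsup b_n^2\le\rho k$. If $k=\infty$, then $b_n=o(k_n)$.

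Granting the claims, put $u_n=\sqrt n(\mu-\tilde m)/\tilde\tau$. The output contains $\mu$ whenever $h(u_n)\le\tilde K$. If $k=\infty$, then $h(u_n)=o_P(k_n)$ and $\tilde K/k_n\to1$ in probability, so the coverage tends to 1. If $k<\infty$, we may assume $b_n\to b$ with $b^2\le\rho k$. By (3),
$$\mathbb P\big(h(u_n)\le\tilde K\big)\to C(a;b,k)\ge C(a;b,b^2/\rho)\ge1-\alpha .$$

To prove the claims, let $P^\circ$ be $P_n$ conditioned on $[-B,B]$. Let $\mu^\circ$ and $\sigma^\circ$ be its mean and standard deviation.

*Proof of Claim 1.* The summands $(Y_i-\mathbb EY_1)/(\tau\sqrt n)$ are bounded by $2B/(\omega\sqrt n)\to0$. The two Laplace noises are $o_P(\omega/\sqrt n)$ and $o_P(\omega^2)$. Lindeberg's theorem, with the added Gaussian noise, gives the normal limit. The average of $(Y_i-\mathbb EY_1)^2$ has variance at most $4B^2\tau^2/n=o(\tau^4)$, which gives $\tilde\tau/\tau\to1$.

For independence, replace each record outside $[-B,B]$ by a fresh draw from $P^\circ$. The new sample is independent of $K$. Its sum differs from $\sum Y_i$ by at most $KB=o_P(\tau\sqrt n)$.

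*Proof of Claim 2.* Let $d_n=\sqrt n|\mu-\mu^\circ|/\tau$. Since $|\mathbb EY_1-\mu^\circ|\le pB$, we have $|b_n|\le d_n+o(k_n)$. Also $\mathrm{Var}\,Y_1\ge(1-p)(\sigma^\circ)^2$, so $\sigma^\circ\le(1+o(1))\tau$.

First let $\mathcal P$ be a CLT class. Uniform integrability gives $\mathbb E[(X-\mu)^2;|X|>B]=o(\sigma^2(P_n))$. By Cauchy–Schwarz, $|\mu-\mu^\circ|=o(\sigma(P_n)\sqrt p)$, and hence $\sigma^\circ/\sigma(P_n)\to1$. Thus $d_n=o(\sqrt{k_n})$, which suffices.

Now let Student's interval be valid on $\mathcal P$. Let $e_N$ be the probability that it misses $\mu$ on $N$ draws from $P^\circ$. For every sequence $N=N_n\to\infty$,
$$\limsup\,(1-p)^Ne_N\le\limsup\,\mathrm{err}_N(P_n)\le\alpha.\tag{5}$$
By the Chebyshev and Markov inequalities, the endpoints of that interval lie within $O_P(\sigma^\circ/\sqrt N)$ of $\mu^\circ$.

If $k=\infty$, take $N=\lfloor1/(2p)\rfloor$, so that $(1-p)^N\ge1/2$. A subsequence with $d_n/\sqrt{k_n}\to\infty$ would have $e_N\to1$, contradicting (5). Hence $d_n=O(\sqrt{k_n})$.

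If $k<\infty$, consider a subsequence with $d_n\to d\in(0,\infty]$ and $\sigma^\circ/\tau\to r\in[0,1]$. Take $N=\lfloor tn\rfloor$ for a fixed $t>0$. When $r=0$ or $d=\infty$, we have $e_N\to1$. Otherwise $B/(\sigma^\circ\sqrt N)\to0$, and the argument of Claim 1 gives $e_N\to\pi(d\sqrt t/r)\ge\pi(d\sqrt t)$. With $\pi(\infty)=1$, inequality (5) therefore yields
$$\pi(d\sqrt t)\le\alpha e^{tk}\qquad\text{for all }t>0 .$$
Letting $t\to0$ and using (1) gives $d^2\le\rho_\alpha k$.

**Size of the set.** Suppose $\mathbb E|X|^{2+\kappa}<\infty$ for some $\kappa>0$. Markov's inequality gives $k_n\to0$. Step 4 then has probability $O(n^{-3/4})$ and contributes $o(1)$ to $\ell_n$.

Let $S(t)=|\{u:h(u)\le t\}|$, which is $O(1+|t|)$. The variables $S(\tilde K)$ are bounded in $L^2$. By dominated convergence,
$$\mathbb ES(\tilde K)=\int F_{\epsilon-2\epsilon'}(-h(u))\,du+O(k_n)\longrightarrow\int a .$$
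Moreover, $\tilde\tau\to\sigma(P)$ in probability and $\mathbb E\tilde\tau^2\le\sigma^2(P)+o(1)$, so this convergence holds in $L^2$. The set in Step 5 has measure at most $\tilde\tau S(\tilde K)/\sqrt n$, and therefore $\limsup\ell_n(P)\le\int a$.

The same argument applies along any sequence $N(m_n,\sigma^2)$ with $|m_n|<R$, which gives uniformity. ∎

## 5 Lower bounds

We first construct populations on which Student's interval is nearly valid. We then show that a small private set undercovers on them.

For a normal mixture $Q$, let $Q_m$ be the exponential tilt $dQ_m\propto e^{tx}\,dQ$ whose mean is $m$, and let $\sigma_m^2$ be its variance. We call $\{Q_m\}_{m\in J}$ a *tilt family*. Each $Q_m$ is a normal mixture with the same component variances as $Q$. The map $m\mapsto Q_m$ is continuous in $\mathcal D_2$, and $\bar X$ is sufficient for $m$. The family $N(m,\sigma^2)$ is a special case.

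**Lemma 5.1.** *In a tilt family:*

1. *The density of $\sqrt n(\bar X-m)/\sigma_m$ converges to $\phi$ in supremum norm and in $L^1$, uniformly over $m\in J$.*
2. *$\mathrm{err}_N(Q_m)\to\alpha$ uniformly over $m\in J$, and $\sup_N|\mathrm{err}_N(Q_{m'})-\mathrm{err}_N(Q_m)|\to0$ as $m'\to m$.*

*Proof.* The standardized moments of each order are bounded on $J$. So the central limit theorem and the consistency of the sample variance hold along every sequence $m_n$.

The characteristic functions in (1) are bounded by $e^{-ct^2}$ for some $c>0$, because the component variances are fixed and positive. Fourier inversion and Scheffé's lemma give (1). For the last assertion, use the uniform convergence for large $N$, and Lemma 2.1 for the finitely many other $N$. ∎

### 5.1 Student's interval under contamination

Let $V$ be a finite mixture of centered nondegenerate normal variables. For small $s\ne0$, put $p=s^2/\rho_\alpha$ and define
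$$Q_{m,s}=(1-p)\,Q_m+p\cdot\mathrm{Law}\Big(m+\sigma_m\big(s/p+p^{-3/4}V\big)\Big).$$
Set $Q_{m,0}=Q_m$. Then $Q_{m,s}$ is a normal mixture with mean $m+\sigma_ms$. For fixed $V$, we have $\|Q_{m,s}-Q_m\|_1=O(p^{1/4})$ uniformly on $J$.

**Lemma 5.2.** *For every tilt family and every $\eta\in(0,1)$, there are $V$ and $s_0>0$ such that*
$$\mathrm{err}_N(Q_{m,s})\le\mathrm{err}_N(Q_m)+2\eta\qquad\text{for all }N\ge2,\ m\in J,\ |s|\le s_0 .$$

For a normal family, this says that Student's coverage stays at least $1-\alpha-2\eta$ at every sample size. Yet the outliers move the mean by the full amount that Claim 2 of Section 4 allows.

*Proof.* For independent copies $V_i$ of $V$, let
$$T_j=\frac{V_1+\dots+V_j}{(V_1^2+\dots+V_j^2)^{1/2}},\qquad q_j=\mathbb P(|T_j|\ge z).$$
Proposition 6.2 gives $q_j\le\alpha$ for every $j$.

*Choice of $V$.* Choose $j_0$ such that a Poisson variable with mean $\log(1/\eta)$ exceeds $j_0$ with probability at most $\eta/2$. Let $V=D^UZ$, where $U$ is independent of $Z$ and uniform on $\{1,\dots,\lceil2j_0^2/\eta\rceil\}$.

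With probability at least $1-\eta/4$, the exponents $U_1,\dots,U_{j_0}$ are distinct. On that event, $|T_j|\to1<z$ almost surely as $D\to\infty$, for each $j\le j_0$. Fix $D$ so large that $q_j\le\eta/2$ for $1\le j\le j_0$.

*Reduction to sequences.* If the lemma fails for this $V$, it fails along a sequence of triples $(s,m,N)$ with $s\to0$ and $m$ convergent. Lemma 2.1 rules out a subsequence with bounded $N$. So we may assume that $N\to\infty$ and $Np\to\lambda\in[0,\infty]$. By Lemma 5.1(2), it suffices to show that $\limsup\mathrm{err}_N(Q_{m,s})\le\alpha+\eta$.

By affine invariance, standardize $Q_m$ to mean 0 and variance 1. Let $I_i$ indicate that record $i$ is an outlier, and let $K=\sum I_i$. We can write
$$X_i-s=W_i+p^{-3/4}I_iV_i,$$
where the $W_i$ are iid and centered, with variance at most $1+s^2/p=1+\rho_\alpha$. Hence
$$p^{3/4}\Big|\sum W_i\Big|+p^{3/4}\Big(\sum W_i^2\Big)^{1/2}=O_P\big(p^{1/4}\sqrt{Np}\big).\tag{6}$$

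*Case 1: $\lambda=\infty$.* Here $K/(Np)\to1$ in probability. Therefore $\sum I_iV_i/\sqrt{Np}$ tends in law to $N(0,\mathbb EV^2)$, and $\sum I_iV_i^2/(Np)\to\mathbb EV^2$ in probability. By (2) and (6), the error probability tends to $\alpha$.

*Case 2: $\lambda<\infty$.* Now $K$ tends in law to $\mathrm{Poisson}(\lambda)$. Given $K=0$, the error probability tends to $\pi(\sqrt{\rho_\alpha\lambda})$, since $Ns^2\to\rho_\alpha\lambda$. If $\lambda>0$, then given $K=j\ge1$ its upper limit is at most $q_j$, by (2) and (6). Thus
$$\limsup\mathrm{err}_N(Q_{m,s})\le e^{-\lambda}\pi\big(\sqrt{\rho_\alpha\lambda}\big)+\sum_{j\ge1}e^{-\lambda}\frac{\lambda^j}{j!}\,q_j .$$
If $\lambda\ge\log(1/\eta)$, the first term is at most $\eta$ and the sum is at most $\alpha$. Otherwise, the first term is at most $\alpha$ by Proposition 6.1, and the sum is at most $\eta$ by the choice of $V$. ∎

### 5.2 Lower bounds for safe private procedures

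The next lemma extracts an element of $\mathcal A$ from an arbitrary procedure.

**Lemma 5.3.** *Suppose a procedure and a tilt family satisfy*
$$\liminf_n\frac1{|J|}\int_J\ell_n(Q_m)\,dm\le L<\infty .$$
*Then there are a function $a\in\mathcal A$ with $\int a\le L$, a subsequence of sample sizes, and points $\theta_n\in J$ at distance at least $n^{-1/4}$ from its endpoints, with the following property.*

*Fix $b\in\mathbb R$ and $k\ge0$. Let $m_n\in J$ solve $m_n+\sigma_{m_n}b/\sqrt n=\theta_n$, and let*
$$P_n=(1-k/n)\,Q_{m_n}+(k/n)\,O_n$$
*for arbitrary distributions $O_n$. For each $\epsilon$ such that the procedure is $(\epsilon,o(1))$-DP, along the subsequence,*
$$\limsup\ \mathbb P_{P_n}(\theta_n\in M_n)\le C(a;b,k).$$

The points $m_n$ exist for large $n$ by the intermediate value theorem.

*Proof.* Let $U_\theta=\sqrt n(\theta-\bar X)/\sigma_\theta$, and let $f_{\theta,m}$ be its density under $Q_m$. By sufficiency, the function
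$$a_{n,\theta}(u)=\mathbb P(\theta\in M_n\mid U_\theta=u)$$
does not depend on $m$. Let $J_n$ be the set of points of $J$ at distance at least $n^{-1/4}$ from its endpoints.

*Size.* Expected size is the integral over $\theta$ of the inclusion probability. By Tonelli's theorem,
$$\int_J\ell_n(Q_m)\,dm\ \ge\ \int_{J_n}\!\int a_{n,\theta}(u)\,w_n(\theta,u)\,du\,d\theta,\qquad w_n(\theta,u)=\int_J\frac{\sqrt n}{\sigma_m}f_{\theta,m}(u)\,dm .$$
Substitute $m=\theta-\sigma_\theta t/\sqrt n$ and restrict to $|t|\le T$, for any fixed $T$. Lemma 5.1(1) gives $w_n(\theta,u)\ge\int_{-T}^T\phi(u-t)\,dt-o(1)$, uniformly in $u$ and $\theta\in J_n$. So if $r_n\to\infty$ slowly enough, then $w_n\ge1-o(1)$ uniformly for $|u|\le r_n$.

Along a subsequence we can therefore choose $\theta_n\in J_n$ with $\int_{-r_n}^{r_n}a_{n,\theta_n}\le L+o(1)$. Pass to a further subsequence on which $a_{n,\theta_n}\to a$ in $\mathcal A$. Then $\int a\le L$.

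*Coverage.* Draw a sample $X$ from $Q_{m_n}$. Independently replace each record, with probability $k/n$, by a draw from $O_n$. The result is a sample from $P_n$. The number of replacements is independent of $X$ and converges in total variation to $\mathrm{Poisson}(k)$.

Let $\psi(x)=\mathbb P(\theta_n\in M_n(x))$. Lemma 2.2 and Jensen's inequality conditional on $\bar X$ give
$$\mathbb P_{P_n}(\theta_n\in M_n)\le\mathbb E\,H_k(\psi(X))+o(1)\le\mathbb E\,H_k\big(a_{n,\theta_n}(U_{\theta_n})\big)+o(1).$$
By Lemma 5.1(1), the right side equals $C(a_{n,\theta_n};b,k)+o(1)$. Upper semicontinuity completes the proof. ∎

**Proof of Theorem 1.1(2).** Suppose $\liminf\bar\ell_n(J,\sigma)<\Lambda(\epsilon)$, and apply Lemma 5.3 to $Q_m=N(m,\sigma^2)$. The resulting $a$ is not feasible, so $C(a;b,b^2/\rho_\alpha)<1-\alpha$ for some $b$.

Along the subsequence, let $P_n=Q_{m_n,b/\sqrt n}$. This population has mean $\theta_n$ and contamination rate $b^2/(\rho_\alpha n)$. By Lemma 5.2 with $\eta_n\to0$ slowly enough, we can choose $V=V_n$ so that $\sup_N\mathrm{err}_N(P_n)\le\alpha+2\eta_n$.

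Student's interval is valid on the class $\{P_n\}$. Indeed, for any $\eta>0$, all but finitely many members have error at most $\alpha+\eta$ at every sample size. The remaining members have finite variance, so their errors tend to $\alpha$.

However, Lemma 5.3 gives $\limsup\mathrm{cov}_n(P_n)<1-\alpha$. The procedure is therefore not Student-safe. ∎

**Proof of Theorem 1.4(2) and (3).** Suppose the conclusion fails. Apply Lemma 5.3 to $N(m,\sigma^2)$, with $L=2z$ for Part (2) and with some finite $L$ for Part (3). We first find $b$ and $c<1-\alpha$ such that, for every $k$, the upper limit in that lemma is less than $c$.

For Part (2), the normal populations form a CLT class, so $C(a;0,0)\ge1-\alpha$. Lemma 3.1(3) then gives $C(a;1,k)=1-\pi(1)<1-\alpha$ for every $k$.

For Part (3), the bound of Lemma 5.3 holds for every $\epsilon>0$ with the same $a$. As $\epsilon\to0$ with $k$ fixed, $C(a;b,k)\to(a*\phi)(b)$. This function is integrable, so it is less than $1-\alpha$ for some $b$.

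For each integer $k\ge1$, take $O_n=N(m_n+\sigma b\sqrt n/k,\ \sigma^2)$, so that the contaminated population has mean $\theta_n$. Choose $n_k\ge k^2$ at which its coverage is less than $c$, and call that population $P^{(k)}$.

Under $P^{(k)}$, the variable $(X-m_{n_k})/\sigma$ tends in law to $N(0,1)$ as $k\to\infty$. Its second moment is $1+b^2/k\to1$, so its square is uniformly integrable. Hence $\{P^{(k)}\}$ is a CLT class, and the procedure is not valid on it. ∎

### 5.3 Lower bounds under pointwise validity

**Proof of Theorem 1.3.** Suppose that for some $L<\Lambda(\epsilon)$, every normal mixture has $\limsup\ell_n<L$. Take $\gamma$ from Lemma 3.1(2).

We construct normal mixtures $P^{(j)}$, sample sizes $n_j\ge j$, and nested closed balls $\mathcal U_j\subset\mathcal D_1$ centered at $P^{(j)}$ with positive radii tending to zero. They will satisfy:

- (a) $\mathrm{err}_N(P^{(j+1)})\le\mathrm{err}_N(P^{(j)})+3\cdot2^{-j}$ for all $N\ge2$;
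- (b) $\mathrm{cov}_{n_j}<1-\alpha-\gamma$ throughout $\mathcal U_{j+1}$.

Start with $P^{(1)}=N(0,1)$ and a ball of radius less than $R$.

Given $P^{(j)}$ and $\mathcal U_j$, consider the tilts $Q_m$ of $P^{(j)}$. By Lemma 5.1(2), there is an interval $J$ on which $Q_m$ lies in the interior of $\mathcal U_j$ and $\mathrm{err}_N(Q_m)\le\mathrm{err}_N(P^{(j)})+2^{-j}$ for all $N$.

The sets $\{m\in J:\ell_n(Q_m)\le L\text{ for all }n\ge n_0\}$ are closed, and their union over $n_0$ is $J$. By Baire's theorem, one of them contains an interval. Replace $J$ by that interval and apply Lemma 5.3. Then choose $b$ with $C(a;b,b^2/\rho_\alpha)<1-\alpha-\gamma$, and take $V$ from Lemma 5.2 with $\eta=2^{-j}$.

For a large enough $n=n_j$ in the subsequence, the population $P^{(j+1)}=Q_{m_n,b/\sqrt n}$ lies in the interior of $\mathcal U_j$, satisfies (a), and has coverage below $1-\alpha-\gamma$. By Lemma 2.1, a small ball $\mathcal U_{j+1}\subset\mathcal U_j$ around it satisfies (b).

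Let $P$ be the limit of the $P^{(j)}$. By (a) and Lemma 2.1,
$$\mathrm{err}_N(P)\le\mathrm{err}_N(P^{(j)})+6\cdot2^{-j}\qquad\text{for all }N\text{ and }j.$$
Letting $N\to\infty$ and then $j\to\infty$ shows that Student's interval is valid at $P$. By (b), the private procedure is not valid at $P$, a contradiction. ∎

**Proof of Theorem 1.4(4).** Suppose such a procedure exists, and fix $c$ with $1-\pi(1)<c<1-\alpha$. The sets $\{P:\mathrm{cov}_n(P)\ge c\text{ for all }n\ge n_0\}$ are closed and cover the Baire space $\mathcal D_2$. So one of them contains a nonempty open set $\mathcal U$. Choose a tilt family $\{Q_m\}_{m\in J}$ inside $\mathcal U$.

Contaminate $Q_m$ at rate $k/n$ with $N(m+\sigma_m\sqrt n/k,\,1)$. This moves the mean by $\sigma_m/\sqrt n$, and moves the distribution by at most $\sigma_m^2/k+o(1)$ in $\|\cdot\|_2$, uniformly on $J$. Fix $k$ so large that all these populations lie in $\mathcal U$ for large $n$.

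For each $i\ge1$, Baire's theorem gives a subinterval of $J$ on which, for all large $n$,
$$\ell_n(Q_m)\le2z+1/i\qquad\text{and}\qquad\mathrm{cov}_n(Q_m)\ge1-\alpha-1/i .$$
On that subinterval, Lemma 5.3 produces $a_i$ with
$$\int a_i\le2z+1/i,\qquad C(a_i;0,0)\ge1-\alpha-1/i,\qquad C(a_i;1,k)\ge c .$$
By Lemma 3.1(1), a limit point $a$ satisfies $\int a\le2z$, $C(a;0,0)\ge1-\alpha$ and $C(a;1,k)\ge c$. This contradicts Lemma 3.1(3). ∎

## 6 Appendix: Tail bounds

**Proposition 6.1.** *For all $x$, we have $\pi(x)\le\alpha\exp(x^2/\rho_\alpha)$.*

*Proof.* Let $W$ have the law of $Z$ given $|Z|>z$. Then $\pi(x)=\alpha e^{-x^2/2}\,\mathbb E\cosh(xW)$. Put $\nu_j=\mathbb EW^{2j}$. Integration by parts and the bound $z^{2j-2}\le\nu_{j-1}$ give
$$\nu_j=(2j-1)\nu_{j-1}+\frac2{\rho_\alpha}z^{2j-2}\le(2j-1)\Big(1+\frac2{\rho_\alpha}\Big)\nu_{j-1}.$$
So the even moments of $W$ are at most those of $N(0,1+2/\rho_\alpha)$. Hence $\mathbb E\cosh(xW)\le\exp(x^2/2+x^2/\rho_\alpha)$. ∎

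**Fact 6.1** (Bakirov and Székely, 2006; stated in this form in Ibragimov and Müller, 2010, Theorem 1). *Let $\alpha\le2\Phi(-\sqrt3)$ and $N\ge2$. For independent normal observations with a common mean and arbitrary positive variances, Student's two-sided interval of level $1-\alpha$ misses the mean with probability at most $\alpha$.*

**Proposition 6.2.** *If $V_1,\dots,V_j$ are independent finite mixtures of centered nondegenerate normal variables, then*
$$\mathbb P\Big(\Big|\sum V_i\Big|\ge z\Big(\sum V_i^2\Big)^{1/2}\Big)\le\alpha .$$

*Proof.* Condition on the mixture components, and append $N-j$ independent $N(0,N^{-2})$ variables. Their sum and their sum of squares tend to zero in probability. Apply Fact 6.1 in the form (2), and let $N\to\infty$. This bounds the probability of strict inequality by $\alpha$. Equality has probability zero, since it defines a Lebesgue null set when $z\ne1$. ∎
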